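\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bj}{\bm{j}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\be}{\bm{\varepsilon}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ind}{\mathbb{I}}
\DeclareMathOperator{\dist}{dist}

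\begin{document}

\title{Testing for Multivariate Monotonicity under an Arbitrary Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider testing whether a regression function on $[0,1]^d$ is coordinatewise nondecreasing when the distribution of the predictor is unknown and arbitrary. The Bayesian tests of Wang and Ghosal are consistent at every fixed alternative, provided that the predictor has a bounded density. We show that a test consistent under every design exists if and only if $d\le 2$. In the plane, we construct a Bayesian test whose size goes to zero uniformly over all designs and all monotone functions. Simultaneously for all $\alpha\le 1$, and uniformly over all designs, it detects $\alpha$-H\"older alternatives at the $\mathbb{L}_1$-separation rate $n^{-\alpha/(3\alpha+1)}$. This is possible although the functions in the null hypothesis cannot be estimated at any uniform rate. For $\alpha>1$ the separation rate is $n^{-\alpha/(2\alpha+2)}$, and both rates are optimal up to a factor $(\log n)^2$. For $d\ge3$, we also find how large the design density may be. Uniformly consistent testing against smooth alternatives at a small fixed distance, over designs with density at most $B_n$, is possible if and only if $B_n=o(n^{2/(d-2)})$.
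\vskip 0.3cm

\noindent
{\bf Keywords:} Multivariate isotonic regression; Bayesian tests for monotonicity; Distribution-free inference; Universal consistency; Separation rate.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Monotonicity is a common assumption on a regression function, and many tests of it are available for a single predictor; see Hall and Heckman \cite{HH}, Ghosal et al.\ \cite{GSV} and Chetverikov \cite{Che}. Robertson and Wegman \cite{RW} studied likelihood ratio tests of an order restriction on finitely many means. Baraud et al.\ \cite{BHL} compared local averages to obtain a prescribed level in finite samples. In the white noise model, Juditsky and Nemirovski \cite{JN} showed that testing against smooth alternatives in an integral norm is essentially as hard as estimation. Bayesian tests were given by Scott et al.\ \cite{SSW}, Salomond \cite{Sal} and Chakraborty and Ghosal \cite{CG}.

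With several predictors, the theory has mostly been developed for regular designs. The risk bounds of Han et al.\ \cite{HWCS} and Deng and Zhang \cite{DZ} for multivariate isotonic regression concern lattices and densities bounded above and below. Hsu et al.\ \cite{HLS} tested monotonicity through moment inequalities indexed by pairs of cubes. The work closest to ours is Wang and Ghosal \cite{WG}. They put a conjugate prior on step functions and rejected monotonicity when a slight enlargement of the monotone class has small posterior probability. They called this test universally consistent, because it is consistent at every null function and every fixed alternative. Against $\alpha$-H\"older alternatives with $\alpha\le1$, they obtained the separation rate $n^{-\alpha/(d+2)}$, and the rate $(n/\log n)^{-\alpha/(2\alpha+d)}$ in a Hellinger metric by using a prior on the number of steps. They assumed a bounded design density, which must also be bounded away from zero if it is unknown.

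Arbitrary sampling distributions have been considered in property testing, for noiseless functions on a finite ordered set. Halevy and Kushilevitz \cite{HK} allowed the function to be queried at chosen points. Blais et al.\ \cite{BFH}, extending Fischer et al.\ \cite{Fis}, used random samples only, with a sample size that grows with the size of the set. On the negative side, Shah and Peters \cite{SP} showed that distribution-free tests of conditional independence have no power, and Dembo and Peres \cite{DP} studied which hypotheses admit pointwise consistent tests.

In this paper, we ask whether a test of multivariate monotonicity can be universal with respect to the design as well. There is reason to expect a negative answer as soon as $d=2$. Every bounded function on the segment $x_1+x_2=1$ extends to a monotone function, so a monotone regression function cannot be estimated uniformly over designs. Nevertheless, the answer is positive in the plane and becomes negative only at $d=3$. For $d=2$, we construct a Bayesian test that is consistent under every design and attains the separation rate $n^{-\alpha/(3\alpha+1)}$ uniformly over designs. It needs no knowledge of $\alpha\le1$ or of the error variance. For $\alpha<1$, this rate is polynomially faster than those in \cite{WG}, and we show that its exponent is optimal. For $d\ge3$, no test is consistent under every design. Even among designs with densities, uniform consistency is lost exactly when the density is allowed to reach the order $n^{2/(d-2)}$. We are not aware of earlier results on these questions.

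The positive result starts from an observation in \cite{WG}: under a general design, the monotone projection of a step function need not be a step function on the same grid. We show that in the plane this projection is still simple. On a $J\times J$ grid, the best monotone fit to a level set can be taken to be a staircase with fewer than $2J$ corners, wherever the observations lie.

Section~\ref{sec:setup} introduces the posterior distribution and two inequalities for planar step functions. The results on testing are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Four auxiliary lemmas are collected in the appendix.

\section{Setup, prior and posterior}
\label{sec:setup}

We write $\bx\preceq\bx'$ if $x_k\le x_k'$ for all $k$, and $A\preceq A'$ if this holds for all $\bx\in A$ and $\bx'\in A'$. Let $\cM$ be the class of Borel functions $h$ on $[0,1]^d$ with $h(\bx)\le h(\bx')$ whenever $\bx\preceq\bx'$. An upper set is a set whose indicator belongs to $\cM$. For a distribution $G$ on $[0,1]^d$, put
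\[
\rho_G(f)=\inf\{\|f-h\|_{1,G}:h\in\cM\},
\]
where $\|\cdot\|_{1,G}$ is the $\mathbb{L}_1(G)$-norm. The H\"older class $\cH(\alpha,L)$ consists of the functions whose derivatives of orders $0,\ldots,\lceil\alpha\rceil-1$ are bounded by $L$, those of the highest order being H\"older continuous with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $L$ in the maximum norm. On $\RR^n$, the Euclidean norm is $|\cdot|$, and $\dist_p$ is the distance given by the norm $(n^{-1}\sum_i|v_i|^p)^{1/p}$. The symbol $\lesssim$ means an inequality up to a constant that depends on neither $n$ nor the design.

For a positive integer $J$, divide $[0,1]$ into $[0,1/J],(1/J,2/J],\ldots,(1-1/J,1]$. The products $I_{\bj}$, $\bj\in\{1,\ldots,J\}^d$, of these intervals are called blocks, and $\cF_J$ is the space of functions that are constant on each block. A \emph{diagonal} is a maximal sequence of blocks with indices $\bj,\bj+\bm{1},\bj+2\cdot\bm{1},\ldots$, as in the proof of Lemma A.2 of \cite{WG}. The blocks of a diagonal are increasing for $\preceq$. There are at most $dJ^{d-1}$ diagonals, and exactly $2J-1$ if $d=2$.

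The data $\mathbb{D}_n$ consist of $(\bX_i,Y_i)$, $i=1,\ldots,n$, where $Y_i=f_0(\bX_i)+\varepsilon_i$. We write $G_n$ for the empirical distribution of the predictors and $\bm{f}=(f(\bX_1),\ldots,f(\bX_n))$ for any function $f$. The following conditions are assumed throughout.

\begin{assumption}[Design]
The predictors are i.i.d.\ from an arbitrary Borel probability distribution $G$ on $[0,1]^d$.
\end{assumption}

\begin{assumption}[Errors]
The errors are i.i.d.\ and independent of the predictors. Their distribution is fixed, with mean zero, variance $\sigma_0^2>0$ and a finite fourth moment.
\end{assumption}

The expectation under this model is denoted by $\E_{G,f_0}$. In the rest of this section, $d=2$.

A prior on $\cF_J$ is not suitable under an arbitrary design. Two points in vertically adjacent blocks may be incomparable, and a monotone function may equal $1$ at the lower one and $0$ at the upper one. If $G$ sits on these two points, the block means are far from monotone although the null hypothesis holds. Comparisons within a row or a column cannot simply be dropped either, since $G$ may be carried by one column. We therefore subdivide the blocks according to the observed predictors.

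Fix $J$ and a direction $k\in\{1,2\}$. In a block containing $N\ge1$ observations, sort them by the $k$th coordinate, breaking ties by index. Let $q$ be the largest integer with $3\cdot2^q\le N+2$. Cut the sorted list into consecutive \emph{groups} of sizes
\begin{equation}
\label{eq:sizes}
1,\ 2,\ \ldots,\ 2^{q-1},\quad N+2-2^{q+1},\quad 2^{q-1},\ \ldots,\ 2,\ 1,
\end{equation}
and give them the labels $r=-q,\ldots,q$. If $q=0$, there is a single group. The middle size lies in $[2^q,2^{q+2})$. Hence adjacent groups differ in size by a factor of at most $8$, the first and the last group have at most $3$ members, and the group with label $r$ has at most $2^{-|r|}N$ members. The total number $D_J$ of groups does not depend on $k$ and satisfies
\begin{equation}
\label{eq:D}
D_J\le n,\qquad D_J\lesssim J^2\log n .
\end{equation}
For groups $S$ and $S'$, write $S\preceq S'$ if $\bX_i\preceq\bX_{i'}$ for all $i\in S$ and $i'\in S'$. Let $\bm{Q}_{J,k}$ be the orthogonal projection of $\RR^n$ that averages within groups, and define the convex cone
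\[
\cC_{J,k}=\{\bm{\theta}\in\RR^n:\ \bm{\theta}\text{ has a constant value }\theta_S\text{ on each group }S,\ \theta_S\le\theta_{S'}\text{ if }S\preceq S'\}.
\]
For every configuration of the predictors,
\begin{equation}
\label{eq:valid}
f_0\in\cM\quad\Longrightarrow\quad \bm{Q}_{J,k}\bm{f}_0\in\cC_{J,k}.
\end{equation}

We use a normal working model in which the mean is constant on each group, and put a flat prior on the group heights. Let $N_{\bj}$ be the number of observations in $I_{\bj}$, and let $\bm{P}_J$ be the orthogonal projection that subtracts the block means. Its rank is $\nu_J=\sum_{\bj}(N_{\bj}-1)_+$. For the error variance we plug in $\hat\sigma_J^2=|\bm{P}_J\bm{Y}|^2/\nu_J$. Under the resulting posterior $\Pi_{J,k}(\cdot|\mathbb{D}_n)$, the heights are independent with $\theta_S\sim\N(\bar Y_S,\hat\sigma_J^2/\#S)$. A posterior sample can thus be written as
\begin{equation}
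\label{eq:posterior}
\bm{\theta}=\bm{Q}_{J,k}(\bm{Y}+\hat\sigma_J\bm{Z}),
\end{equation}
where $\bm{Z}$ is a standard normal vector independent of the data.

The next result shows that a step function which is far from $\cM$ under $G$ remains far from it on the sample, and is then far from one of the two cones. Both remainders are proportional to $J$, rather than to the number $J^2$ of blocks.

\begin{proposition}
\label{prop:plane}
Let $d=2$, $n\ge2$, $f\in\cF_J$ and $V=\max f-\min f$.
\begin{enumerate}
\item[{\rm(i)}] For every $G$, we have $\E[\rho_G(f)/2-\rho_{G_n}(f)]_+\le CVJ(\log n)/n$, where $C$ is an absolute constant.
\item[{\rm(ii)}] For every configuration of the predictors,
\[
\rho_{G_n}(f)\le 9\dist_1(\bm{f},\cC_{J,1})+9\dist_1(\bm{f},\cC_{J,2})+24VJ/n .
\]
\end{enumerate}
\end{proposition}

\section{Main results}
\label{sec:main}

We begin with the plane. Following \cite{Sal,CG,WG}, we reject when an enlargement of the null set has small posterior probability. Here the size of the enlargement is determined by the data. Let $\mathcal{J}_n$ be the set of powers of two $J\le n$ for which $\nu_J\ge(\log n)^3$, and put
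\[
\delta_J^2=\frac{2\hat\sigma_J^2D_J}{n}\Big\{1+(\log n)\big(D_J^{-1/2}+\nu_J^{-1/2}\big)\Big\}.
\]
For a fixed $\gamma\in(0,1)$, define
\begin{equation}
\label{eq:test}
\phi_n=\Ind\Big\{\Pi_{J,k}\big(\dist_2(\bm{\theta},\cC_{J,k})\le\delta_J\,\big|\,\mathbb{D}_n\big)<\gamma\ \text{ for some }J\in\mathcal{J}_n,\ k\in\{1,2\}\Big\}.
\end{equation}
Each distance in \eqref{eq:test} is computed by a weighted isotonic regression of the sampled heights. The separation rate will be
\[
\epsilon_n(\alpha)=\begin{cases}n^{-\alpha/(3\alpha+1)},&0<\alpha\le1,\\ n^{-\alpha/(2\alpha+2)},&\alpha>1.\end{cases}
\]

\begin{theorem}
\label{thm:test}
Let $d=2$. The test \eqref{eq:test} has the following properties, where $G$ ranges over all distributions on $[0,1]^2$.
\begin{enumerate}
\item[{\rm(i)}] $\sup_G\sup_{f_0\in\cM}\E_{G,f_0}\phi_n\to0$.
\item[{\rm(ii)}] $\E_{G,f_0}(1-\phi_n)\to0$ for every $G$ and every $f_0\in\mathbb{L}_2(G)$ with $\rho_G(f_0)>0$.
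\item[{\rm(iii)}] For every $0<\alpha\le1$, $L>0$ and $M_n\to\infty$,
\[
\sup_G\ \sup\{\E_{G,f_0}(1-\phi_n):f_0\in\cH(\alpha,L),\ \rho_G(f_0)>M_n\epsilon_n(\alpha)\}\to0 .
\]
\end{enumerate}
\end{theorem}

The case $d=1$ is included by placing the design on a side of the square. For $\alpha=1$, Part (iii) recovers the rate $n^{-1/4}$ of \cite{WG} with no condition on the design. For $\alpha<1$, the rate is polynomially faster than both $n^{-\alpha/4}$ and the estimation rate $n^{-\alpha/(2\alpha+2)}$, which the adaptive test of \cite{WG} attains up to a logarithm.\footnote{The statement of the adaptive result in the arXiv version of \cite{WG} displays the exponent $\alpha/(1+2\alpha)$. Its proof and the discussion preceding it give $\alpha/(2\alpha+d)$.}

To discuss optimality, fix $\alpha$ and $L$. For a class $\cG$ of designs and $\tau>0$, define
\[
\cR_n(\cG,\tau)=\inf_{\phi}\Big\{\sup_{G\in\cG,\,f_0\in\cM}\E_{G,f_0}\phi+\sup_{G\in\cG,\,f_0\in\cH(\alpha,L),\,\rho_G(f_0)>\tau}\E_{G,f_0}(1-\phi)\Big\}.
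\]
The infimum is over all tests, which may be randomized and may use the error distribution. Let $\cG_{\rm all}$ be the class of all designs, and $\cG(B)$ the class of those with a Lebesgue density bounded by $B$.

\begin{theorem}
\label{thm:minimax}
Let $d=2$, $\alpha>0$, $L>0$, and let the errors be normal. Then
\begin{enumerate}
\item[{\rm(i)}] $\cR_n(\cG_{\rm all},M_n\epsilon_n(\alpha))\to0$ for every $M_n\to\infty$;
\item[{\rm(ii)}] $\cR_n(\cG_{\rm all},c\,\epsilon_n(\alpha)/(\log n)^2)\to1$ for some $c>0$.
\end{enumerate}
\end{theorem}

The least favorable design explains the two exponents. At amplitude $\epsilon$, a line of slope $-1$ accommodates about $\epsilon^{-1/\alpha}$ unrelated comparisons between nearby points. The number of such lines is limited to about $\epsilon^{-1}$ by the range of $f_0$, and to about $\epsilon^{-1/\alpha}$ by the size of the square. Each comparison needs about $\epsilon^{-2}$ observations.

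\begin{remark}
Theorem~\ref{thm:minimax} determines the exponent of the separation rate for every $\alpha$. We have not determined the exact logarithmic factor. For $\alpha>1$, Part (i) is proved with a different test, which uses $\alpha$ and $L$.
\end{remark}

Next we show that even pointwise consistency under every design is impossible with three predictors.

\begin{theorem}
\label{thm:impossible}
Let $d\ge3$ and $f_1(\bx)=1-x_3$. Let $\phi_n$ be any tests such that $\E_{G,f_1}\phi_n\to1$ for every $G$ with $\rho_G(f_1)>0$. Then there are a fixed design $G$ and a fixed $f_0\in\cM$ with values in $\{0,1\}$ such that $\limsup_n\E_{G,f_0}\phi_n=1$.
\end{theorem}

By Theorems~\ref{thm:test} and \ref{thm:impossible}, a test consistent under every design exists if and only if $d\le2$. The designs used for Theorem~\ref{thm:impossible} satisfy $X_1+X_2=1$, as when two predictors are shares of a total, and so they have no density. The last result shows that the obstruction is also present among designs with densities, and locates it exactly.

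\begin{theorem}
\label{thm:threshold}
Let $d\ge3$, $\alpha>0$ and $L>0$.
\begin{enumerate}
\item[{\rm(i)}] If $1\le B_n=o(n^{2/(d-2)})$, then $\cR_n(\cG(B_n),\tau)\to0$ for every fixed $\tau>0$. The tests can be chosen to have size tending to zero uniformly over $\cG_{\rm all}$.
\item[{\rm(ii)}] There are $\tau_0,C>0$ such that, for all $\tau\le\tau_0$ and all $B$ with $B^{d-2}\ge Cn$,
\[
\cR_n(\cG(B),\tau)\ge\exp(-Cn^2/B^{d-2}).
\]
\end{enumerate}
In particular, for fixed $\tau\le\tau_0$, we have $\cR_n(\cG(B_n),\tau)\to0$ if and only if $B_n=o(n^{2/(d-2)})$.
\end{theorem}

\begin{remark}
The proofs of Theorems~\ref{thm:impossible} and \ref{thm:threshold}(ii) use no property of the errors, so both results hold for noiseless data. In each proof, the regression function agrees $G$-almost everywhere with one known smooth function under the null and the alternative alike. The difficulty comes entirely from not knowing $G$.
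\end{remark}

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:plane}]
For a distribution $G^*$ and a set $H$, let $r_{G^*}(H)=\inf_UG^*(U\triangle H)$, the infimum being over upper sets. We use the reduction to level sets of Berman et al.\ \cite{BRY},
\begin{equation}
\label{eq:layer}
\rho_{G^*}(f)=\int_{\min f}^{\max f}r_{G^*}(\{f>t\})\,dt .
\end{equation}
The inequality $\ge$ follows from $\|f-h\|_{1,G^*}=\int G^*(\{f>t\}\triangle\{h>t\})\,dt$. For the converse, choose an upper set $U_t$ for each of the finitely many level sets of $f$. Then $h=\min f+\int_{\min f}^{\max f}\Ind_{U_t}\,dt$ belongs to $\cM$, and $|f-h|\le\int_{\min f}^{\max f}\Ind_{U_t\triangle\{f>t\}}\,dt$.

Fix $t$ and put $H=\{f>t\}$. Call a block, and the observations in it, \emph{high} if the block is contained in $H$, and \emph{low} otherwise. The following fact is special to the plane. If $\bj\preceq\bj'$ and $\bj\ne\bj'$, then there is $k\in\{1,2\}$ such that
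\begin{equation}
\label{eq:planar}
\bx\preceq\bx'\iff x_k\le x_k'\qquad\text{for all }\bx\in I_{\bj},\ \bx'\in I_{\bj'}.
\end{equation}
Indeed, $j_l<j_l'$ for some $l$, and we take $k$ to be the other coordinate.

(i) Let $U$ attain $r_{G_n}(H)$. For each high block $I_{\bj}$ having observations in $U$, let $\bm{a}_{\bj}\in I_{\bj}$ be the coordinatewise minimum of those observations. Let $U'$ be the union of the quadrants $\{\bx:\bm{a}_{\bj}\preceq\bx\}$. Every high observation in $U$ lies in $U'$. Conversely, let a low observation $\bx'\in I_{\bj'}$ satisfy $\bm{a}_{\bj}\preceq\bx'$, and take $k$ from \eqref{eq:planar}. Some observation $\bx\in U\cap I_{\bj}$ has $x_k=a_{\bj,k}\le x_k'$. Thus $\bx\preceq\bx'$, and so $\bx'\in U$. It follows that $U'$ also attains $r_{G_n}(H)$.

Quadrants with corners on the same diagonal are nested, so $U'$ is a union of at most $2J-1$ quadrants. Each corner has the form $(X_{i,1},X_{i',2})$. Hence $U'\triangle H$ belongs to a list of at most $n^{4J}$ random sets $A$, each determined by at most $4J$ observations with specified indices. We now argue as for sample compression schemes \cite{LW}. Conditioning on those observations, and using $1-p+pe^{-1}\le e^{-p/2}$ for each of the others, gives
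\[
\E\exp\{nG(A)/2-nG_n(A)\}\le e^{2J}.
\]
By Jensen's inequality,
\[
n\,\E[r_G(H)/2-r_{G_n}(H)]_+\le\E\max_A[nG(A)/2-nG_n(A)]_+\le\log(1+n^{4J}e^{2J})\lesssim J\log n .
\]
Integrating over $t$ and using \eqref{eq:layer} proves (i).

(ii) Take any $\bm{\theta}^k\in\cC_{J,k}$, $k=1,2$. Call a group $S$ of direction $k$ \emph{correct} if it is high and $\theta^k_S>t$, or low and $\theta^k_S\le t$. Let $e_k(t)$ be the number of observations in the incorrect groups of direction $k$. Then $\int e_k(t)\,dt=n\dist_1(\bm{f},\bm{\theta}^k)$. By the definition of the cone, in either direction,
\begin{equation}
\label{eq:nopair}
\text{no correct high group }S\text{ and correct low group }S'\text{ satisfy }S\preceq S'.
\end{equation}

Call a block \emph{live} if it contains a correct group of direction $1$. If $I_{\bj}$ is live and high, $I_{\bj'}$ is live and low, and $\bj\preceq\bj'$, call both blocks \emph{exposed}. A diagonal contains at most one exposed high block. Otherwise the earlier of two such blocks would be strictly below, in both coordinates, the low block that exposes the later one, contradicting \eqref{eq:nopair}. In the same way, a diagonal contains at most one exposed low block. So there are at most $4J$ exposed blocks.

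We discard the following observations. First, discard all those in blocks that are not live. Next, in each exposed high block and for each direction, discard the groups up to and including the first correct group. In each exposed low block and for each direction, discard the groups from the last correct group onward. If an exposed block has no correct group in some direction, discard the whole block. A correct group discarded in this way either has at most $3$ members, or is adjacent to a discarded incorrect group of the same block and is at most $8$ times as large. Therefore at most $9e_1(t)+9e_2(t)+24J$ observations are discarded.

Suppose that a high observation $\bx\in I_{\bj}$ and a low observation $\bx'\in I_{\bj'}$ remain, with $\bx\preceq\bx'$. Both blocks are then exposed. Take $k$ from \eqref{eq:planar}. In direction $k$, the first correct group $S$ of $I_{\bj}$ comes before $\bx$, and the last correct group $S'$ of $I_{\bj'}$ comes after $\bx'$. By \eqref{eq:planar}, $S\preceq S'$, which contradicts \eqref{eq:nopair}. Hence the upper set generated by the remaining high observations contains no remaining low observation, and
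\[
n\,r_{G_n}(H)\le9e_1(t)+9e_2(t)+24J .
\]
Integrate over $t\in[\min f,\max f]$ and minimize over $\bm{\theta}^1$ and $\bm{\theta}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Probabilities refer to the joint distribution of the data and the vector $\bm{Z}$ in \eqref{eq:posterior}. Condition on the predictors, fix $J\in\mathcal{J}_n$ and $k$, and drop these two subscripts. Write
\[
\bm{\theta}=\bm{\mu}+\bm{e},\qquad \bm{\mu}=\bm{Q}\bm{f}_0,\qquad \bm{e}=\bm{Q}(\be+\hat\sigma\bm{Z}).
\]
Let $\bm{u}=\bm{P}\bm{f}_0/|\bm{P}\bm{f}_0|$, with $\bm{u}=\bm{0}$ if $\bm{P}\bm{f}_0=\bm{0}$, and let $t=(\log n)^{3/4}$. Let $\Omega$ be the event that
\begin{gather*}
\big||\bm{Q}\be|^2-\sigma_0^2D\big|\le\sigma_0^2t\sqrt D,\qquad |\langle\bm{Q}\be,\bm{Z}\rangle|\le\sigma_0t\sqrt D,\qquad \big||\bm{Q}\bm{Z}|^2-D\big|\le t\sqrt D,\\
\big||\bm{P}\be|^2-\sigma_0^2\nu\big|\le\sigma_0^2t\sqrt\nu,\qquad \langle\bm{u},\be\rangle^2\le\sigma_0^2t\sqrt\nu .
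\end{gather*}
The squared norm of an orthogonal projection of $\be$ of rank $r$ has variance at most $3r\E\varepsilon_1^4$. Chebyshev's inequality therefore gives $\P(\Omega^c)\lesssim t^{-2}$, with a constant depending only on the error distribution. We have $\nu\hat\sigma^2=|\bm{P}\be|^2+2|\bm{P}\bm{f}_0|\langle\bm{u},\be\rangle+|\bm{P}\bm{f}_0|^2$. Thus, on $\Omega$,
\begin{gather}
-2\sigma_0^2t\nu^{-1/2}\le\hat\sigma^2-\sigma_0^2\le2\sigma_0^2t\nu^{-1/2}+2|\bm{P}\bm{f}_0|^2/\nu,\label{eq:sigma}\\
\big||\bm{e}|^2-(\sigma_0^2+\hat\sigma^2)D\big|\le2(\sigma_0^2+\hat\sigma^2)t\sqrt D.\label{eq:e}
\end{gather}

(i) For large $n$, we have $t\nu^{-1/2}\le1/4$ and $3t\le\log n$. On $\Omega$, \eqref{eq:sigma} gives $\sigma_0^2\le\hat\sigma^2(1+4t\nu^{-1/2})$, and then \eqref{eq:e} gives
\[
|\bm{e}|^2\le2\hat\sigma^2D(1+2t\nu^{-1/2})(1+2tD^{-1/2})\le n\delta^2 .
\]
By \eqref{eq:valid}, $\bm{\mu}\in\cC$, so $\dist_2(\bm{\theta},\cC)\le\delta$ on $\Omega$. By Markov's inequality, the pair $(J,k)$ causes a rejection with probability at most $\P(\Omega^c)/(1-\gamma)$. There are $O(\log n)$ pairs, so the size is $O((\log n)^{-1/2})$, uniformly in $G$ and $f_0\in\cM$.

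(ii) Let $f_J\in\cF_J$ and $V=\max f_J-\min f_J$. The map $\bm{Q}_{J,k}$ fixes $\bm{f}_J$ and is a contraction for $\dist_1$. Since $\dist_2\ge\dist_1$, Proposition~\ref{prop:plane} yields
\begin{equation}
\label{eq:signal}
\max_k\dist_2(\bm{Q}_{J,k}\bm{f}_0,\cC_{J,k})\ge\frac{\rho_G(f_J)}{36}-\|f_0-f_J\|_{1,G_n}-O_\P\Big(\frac{VJ\log n}{n}\Big),
\end{equation}
uniformly in $G$, $f_0$ and $f_J$. From now on, $k$ is a maximizing direction, which depends on the data only through the predictors. By Markov's inequality, the power tends to one if, for some deterministic choice of $J$,
\begin{equation}
\label{eq:goal}
\P\big(J\in\mathcal{J}_n\text{ and }\dist_2(\bm{\theta},\cC)>\delta\big)\to1 .
\end{equation}

Put $\rho=\rho_G(f_0)>0$. Continuous functions are dense in $\mathbb{L}_1(G)$, so there are a fixed power of two $J$ and $f_J\in\cF_J$ with $\|f_0-f_J\|_{1,G}\le\rho/100$. By \eqref{eq:signal} and the law of large numbers, $\dist_2(\bm{\mu},\cC)\ge\rho/100$ with probability tending to one. Moreover, $\nu\ge n-J^2$, $D=O(\log n)$ and $\hat\sigma^2\le|\bm{Y}|^2/\nu=O_\P(1)$. Hence $\delta$ and $|\bm{e}|^2/n$ tend to zero in probability, and \eqref{eq:goal} follows.

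(iii) Write $\epsilon_n=\epsilon_n(\alpha)$, and let $J$ be the power of two in $[n^{1/(3\alpha+1)},2n^{1/(3\alpha+1)})$. Then $J^{-\alpha}\asymp\epsilon_n$ and $J/n\asymp\epsilon_n^3$. All bounds below are uniform in $G$ and in $f_0\in\cH(\alpha,L)$. Let $f_J$ take a value of $f_0$ on each block, so that $\sup|f_0-f_J|\le LJ^{-\alpha}$ and $V\le2L$. By \eqref{eq:signal},
\begin{equation}
\label{eq:signal2}
\dist_2(\bm{\mu},\cC)\ge M_n\epsilon_n/36-O_\P(\epsilon_n).
\end{equation}

By Lemma~\ref{lem:collision}, $\nu\gtrsim\min(n,n^2/J^2)$ with probability tending to one. On this event, $J\in\mathcal{J}_n$ for large $n$, and $D\le n$ implies $D/\sqrt\nu\lesssim\sqrt D+J$. Only blocks with at least two observations contribute to $\bm{P}\bm{f}_0$, so $|\bm{P}\bm{f}_0|^2\le2\nu L^2J^{-2\alpha}$. If $\Omega$ also occurs, then $\hat\sigma$ is bounded by \eqref{eq:sigma}, and \eqref{eq:D}, \eqref{eq:sigma} and \eqref{eq:e} give
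\begin{equation}
\label{eq:slack}
n\delta^2-|\bm{e}|^2\lesssim DJ^{-2\alpha}+(\log n)\big(\sqrt D+D/\sqrt\nu\big)\lesssim nJ^{-2\alpha}+J(\log n)^{3/2}\lesssim n\epsilon_n^2 .
\end{equation}

It remains to bound the part of the noise that the cone can absorb. For $\bm{\xi}\in\RR^n$, put
\[
R(\bm{\xi})=\sup_{\bm{c}\in\cC}\big\{\langle\bm{\xi},\bm{c}-\bm{\mu}\rangle-\tfrac12|\bm{c}-\bm{\mu}|^2\big\}.
\]
For $\bm{c}\in\cC$, we have $|\bm{\theta}-\bm{c}|^2=|\bm{e}|^2+|\bm{c}-\bm{\mu}|^2-2\langle\be+\hat\sigma\bm{Z},\bm{c}-\bm{\mu}\rangle$. Therefore
\begin{equation}
\label{eq:basic}
n\dist_2^2(\bm{\theta},\cC)\ge|\bm{e}|^2+\tfrac n2\dist_2^2(\bm{\mu},\cC)-\tfrac12R(4\be)-\tfrac12R(4\hat\sigma\bm{Z}).
\end{equation}
The groups with label $r$ in the blocks of a diagonal $l$ form a chain, along which every $\bm{c}\in\cC$ is nondecreasing. These chains partition the observations. Their numbers of observations $m_{l,r}$ satisfy $\sum_lm_{l,r}\le2^{-|r|}n$ by \eqref{eq:sizes}. Applying Lemma~\ref{lem:chain} to each chain, conditionally on the predictors, and then H\"older's inequality, we obtain
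\[
\E\big[R(4\be)_+\,\big|\,\bX_1,\ldots,\bX_n\big]\lesssim\sum_r\sum_lm_{l,r}^{1/3}\le\sum_r(2J)^{2/3}(2^{-|r|}n)^{1/3}\lesssim J^{2/3}n^{1/3}\asymp n\epsilon_n^2 .
\]
The same bound holds for $R(4\hat\sigma\bm{Z})$, conditionally on the data, whenever $\hat\sigma$ is bounded. Combining this with \eqref{eq:signal2}--\eqref{eq:basic} shows that $\dist_2^2(\bm{\theta},\cC)-\delta^2\ge(M_n/72)^2\epsilon_n^2/2-O_\P(\epsilon_n^2)$ with probability tending to one. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Write $\epsilon_n=\epsilon_n(\alpha)$.

(i) For $\alpha\le1$, this follows from Theorem~\ref{thm:test}. Let $\alpha>1$. The class $\cH(\alpha,L)$ has an $\epsilon_n$-net $\mathcal{N}$ in the supremum norm with $\log\#\mathcal{N}\lesssim\epsilon_n^{-2/\alpha}=n\epsilon_n^2$; see Theorem 2.7.1 of \cite{VW}. By linear programming duality, for each $g\in\mathcal{N}$ there is $\bm{w}_g\in[-1,1]^n$, depending only on $g$ and the predictors, such that
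\[
\langle\bm{w}_g,\bm{h}\rangle\le0\quad\text{for all }h\in\cM,\qquad \langle\bm{w}_g,\bm{g}\rangle=n\rho_{G_n}(g).
\]
Reject when $T=\max_gn^{-1}\langle\bm{w}_g,\bm{Y}\rangle$ exceeds $M_n^{1/2}\epsilon_n$. The maximal inequality for normal variables gives $\E\max_gn^{-1}|\langle\bm{w}_g,\be\rangle|\lesssim\epsilon_n$, so the size tends to zero uniformly. For $f_0\in\cH(\alpha,L)$, a nearest $g$ shows that $T\ge\rho_{G_n}(f_0)-2\epsilon_n-O_\P(\epsilon_n)$. Since $f_0$ is Lipschitz, Proposition~\ref{prop:plane}(i), applied to its step approximation with $J=\lceil\sqrt n\rceil$, gives $\rho_{G_n}(f_0)\ge\rho_G(f_0)/2-O_\P(n^{-1/2}\log n)$ uniformly. As $n^{-1/2}\log n=o(\epsilon_n)$, the power tends to one uniformly.

(ii) We use moment matching, as in Lepski et al.\ \cite{LNS} and Juditsky and Nemirovski \cite{JN}, on a specially chosen design. Put $W=\lceil\epsilon_n^{-1/\alpha}\rceil$ and $K=\lceil W^{\min(\alpha,1)}\rceil\le W$. Then $n\epsilon_n^2\le KW\lesssim n\epsilon_n^2$. Let $G$ be uniform on the $2KW$ points
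\[
\bm{a}_{l,w}=\Big(\frac{w}{2W},\ \frac{W-w}{2W}+\frac{l-1}{2K}\Big),\qquad \bm{b}_{l,w}=\bm{a}_{l,w}+\Big(0,\frac1{4W}\Big),\qquad 1\le l\le K,\ 1\le w\le W.
\]
These points are at least $1/(4W)$ apart in the maximum norm. Among points with the same $l$, the only relations are $\bm{a}_{l,w}\preceq\bm{b}_{l,w}$. A point with a larger $l$ has a larger coordinate sum, and so is never below a point with a smaller $l$.

Let $\psi$ be a $C^\infty$ function with $\psi=0$ on $[0,1/2]$ and $\psi(t+1)=\psi(t)+1$. Let $\chi$ be a $C^\infty$ function supported in $(-1,1)^2$ with $\chi(\bm{0})=1$. For $\bm{u}\in[-1,1]^{KW}$ and $A=c_0W^{-\alpha}$, define
\[
f_{\bm{u}}(\bx)=A\psi\big(2K(x_1+x_2)-K+1\big)+A\sum_{l,w}u_{l,w}\,\chi\big(8W(\bx-\bm{b}_{l,w})\big).
\]
The first term has H\"older norm $\lesssim AK^{\max(\alpha,1)}$. The summands of the second have disjoint supports, so it has H\"older norm $\lesssim AW^\alpha$. Hence $f_{\bm{u}}\in\cH(\alpha,L)$ for a small constant $c_0\le\sigma_0$. Also $f_{\bm{u}}(\bm{a}_{l,w})=Al$ and $f_{\bm{u}}(\bm{b}_{l,w})=A(l+u_{l,w})$. If all $u_{l,w}\ge0$, then $f_{\bm{u}}$ is monotone on the finite support of $G$, and so agrees there with a member of $\cM$. In general,
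\begin{equation}
\label{eq:far}
\rho_G(f_{\bm{u}})\ge\frac{A}{2KW}\sum_{l,w}(-u_{l,w})_+ .
\end{equation}

Take $\pi_0,\pi_1$ from Lemma~\ref{lem:moments} with $m=\lceil\log n\rceil$. Draw the $u_{l,w}$ independently from $\pi_0$ for the null hypothesis, and from $\pi_1$ for the alternative. Under the second prior, \eqref{eq:far} and Chebyshev's inequality give $\rho_G(f_{\bm{u}})\ge A/(10m^2)\gtrsim\epsilon_n/(\log n)^2$ with probability tending to one. It suffices to show that the total variation distance between the two marginal distributions of the data tends to zero.

Since $n/(KW)\asymp\epsilon_n^{-2}$ grows polynomially, Chernoff's bound shows that, with probability tending to one, every design point is observed at most $n/(KW)$ times. Condition on such predictors. If $\bm{b}_{l,w}$ is observed $N$ times, a sufficient statistic for $u_{l,w}$ has the distribution $\N(su_{l,w},1)$, where $s^2=NA^2/\sigma_0^2\le1$. These statistics are independent. The density of $\N(su,1)$ relative to $\N(0,1)$ is $\sum_r(su)^rH_r/r!$, where the Hermite polynomials $H_r$ are orthogonal with squared norms $r!$. Thus the $\mathbb{L}_1$-distance between the two mixtures for one statistic is at most $(\sum_{r>m}4/r!)^{1/2}$. This is smaller than any negative power of $n$, and summing over the $KW$ statistics completes the proof.
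\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
As in Shah and Peters \cite{SP}, we hide one variable in the fine structure of another. For a Borel function $p:[0,1]\to\{0,1/2,1\}$, let $G_p$ be the distribution of $(T,1-T,Z,0,\ldots,0)$, where $T$ is uniform on $[0,1]$ and $Z$ given $T$ is Bernoulli with mean $p(T)$. Write $\E_p=\E_{G_p,f_1}$. If $p=1/2$ on $[0,b]$, comparing the two points with the same $T$ gives $\rho_{G_p}(f_1)\ge b/2$. If $p$ takes only the values $0$ and $1$, then $f_1$ agrees $G_p$-almost everywhere with the monotone function
\[
h_p(\bx)=\Ind\{x_1+x_2>1\}+(1-p(x_1))\Ind\{x_1+x_2=1\}.
\]

We construct numbers $b_k>0$ and functions $p_k$ that equal $1/2$ on $[0,b_k]$ and take values in $\{0,1\}$ on $(b_k,1]$. Start with $b_1=1$ and $n_0=0$. Given $p_k$, the hypothesis provides $n_k>n_{k-1}$ with $\E_{p_k}\phi_{n_k}>1-1/k$. Divide $[0,b_k]$ into $kn_k^2$ equal intervals, and replace the value of $p_k$ on each by an independent fair bit. Consider the event that no two of $T_1,\ldots,T_{n_k}$ fall in the same one of these intervals. It has probability at least $1-1/k$. On this event, the distribution of the data, averaged over the bits, is the same as under $p_k$. Hence some choice of the bits gives a $\{0,1\}$-valued function $\tilde p_k$ with $\E_{\tilde p_k}\phi_{n_k}>1-2/k$. Put $b_{k+1}=\min\{b_k/2,1/(kn_k)\}$, and let $p_{k+1}$ equal $\tilde p_k$ on $(b_{k+1},1]$ and $1/2$ elsewhere.

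On $(0,1]$, the functions $p_k$ converge to a $\{0,1\}$-valued function $p$; set $p(0)=0$. For every $k$, $p$ agrees with $\tilde p_k$ on $(b_{k+1},1]$. Therefore
\[
\E_{G_p,h_p}\phi_{n_k}=\E_p\phi_{n_k}\ge\E_{\tilde p_k}\phi_{n_k}-n_kb_{k+1}>1-3/k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(i) Enlarging $B_n$ if necessary, assume that $B_n^{d-2}/n\to\infty$ while $B_n^{d-2}/n^2\to0$. Fix $J$ such that every member of $\cH(\alpha,L)$ oscillates by at most $\tau/8$ on each block, and put $c=\tau/(8LJ^{2d})$. Let $\beta$ be as in Lemma~\ref{lem:pairs}, with $s=d-1$ and $B=B_n$. Then $\beta\asymp B_n^{2-d}$, so $n\beta\to0$ and $n^2\beta\to\infty$. Put $m_n=(n^2\beta)^{1/2}$.

For each ordered pair $(I,I')$ of distinct blocks, use the predictors alone to select a largest family of disjoint pairs $(i,i')$ with $\bX_i\in I$, $\bX_{i'}\in I'$ and $\bX_i\preceq\bX_{i'}$. Reject if some family has at least $m_n$ pairs and the average of $Y_i-Y_{i'}$ over it exceeds $\tau/8$. By Chebyshev's inequality, the size is at most $128\sigma_0^2J^{2d}/(\tau^2m_n)\to0$ under every design.

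Now let $G\in\cG(B_n)$, $f_0\in\cH(\alpha,L)$ and $\rho_G(f_0)>\tau$. Let $\theta_I$ be a value of $f_0$ on $I$, and call $(I,I')$ \emph{reversed} if $\theta_I-\theta_{I'}>\tau/2$. We claim that some reversed pair satisfies
\begin{equation}
\label{eq:cut}
G(I\setminus U)+G(I'\cap U)\ge c\qquad\text{for every upper set }U.
\end{equation}
Otherwise, choose for each reversed pair a set $U_{I,I'}$ violating \eqref{eq:cut}. Put $U_I=\bigcap_{I'}U_{I,I'}$, where an empty intersection is the whole cube. This is the case for a block with the smallest $\theta_I$, so $h(\bx)=\max\{\theta_I:\bx\in U_I\}$ is well defined and monotone. The union of all the sets $I\setminus U_{I,I'}$ and $I'\cap U_{I,I'}$ has measure at most $J^{2d}c$. Outside this union, $\theta_{I'}\le h\le\theta_{I'}+\tau/2$ on each block $I'$. Hence $\rho_G(f_0)\le\tau/8+\tau/2+2LJ^{2d}c<\tau$, a contradiction.

Fix a reversed pair satisfying \eqref{eq:cut}. No coordinate of the index of $I$ exceeds that of $I'$, since otherwise a half-space would violate \eqref{eq:cut}. So $I$ is strictly below $I'$ in some coordinate $k$. For $\bx\in I$ and $\bx'\in I'$, the relation $\bx\preceq\bx'$ is then equivalent to $\bx_{-k}\preceq\bx'_{-k}$, where $\bx_{-k}$ omits the $k$th coordinate. Let $\mu$ and $\mu'$ be the images under $\bx\mapsto\bx_{-k}$ of the restrictions of $G$ to $I$ and $I'$. They satisfy the conditions of Lemma~\ref{lem:pairs}, which provides at least $c/(8\beta)$ pairs $(A_l,A_l')$.

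Let $E_l$ be the event that both $\{\bx\in I:\bx_{-k}\in A_l\}$ and $\{\bx\in I':\bx_{-k}\in A_l'\}$ contain an observation, and let $N=\sum_l\Ind_{E_l}$. All these sets are disjoint, and $\P(E_l)\ge n(n-1)\beta^2(1-4\beta)^{n-2}$. Thus $\E N\gtrsim n^2\beta=m_n^2$. Increasing functions of disjoint sets of multinomial counts are nonpositively correlated \cite{JP}, so $\mathrm{Var}(N)\le\E N$. Hence the family selected for $(I,I')$ has at least $m_n$ pairs with probability tending to one. Each of its pairs has $f_0(\bX_i)-f_0(\bX_{i'})\ge\tau/4$, and Chebyshev's inequality shows that the power tends to one, uniformly in $G$ and $f_0$.

(ii) Put $C_1=3(d-1)2^{d-1}$ and $K=\lfloor B/C_1\rfloor$, and divide $[0,1]^{d-1}$ into $K^{d-1}$ blocks. Let $\mathcal{W}$ be a largest family of blocks whose indices have the same sum. Its size $W$ is at least $K^{d-2}/(d-1)$. For a large constant $C$, the condition $B^{d-2}\ge Cn$ ensures that $K\ge1$, $W\ge2n$ and $W\ge B^{d-2}/C$. Points in different members of $\mathcal{W}$ are incomparable. For $I\in\mathcal{W}$, let $I^-$ and $I^+$ be the open cubes of side $1/(2K)$ at its lowest and highest corners, and put
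\[
A_{I,0}=I^-\times[0,1/3],\qquad A_{I,1}=I^+\times[2/3,1].
\]
Then $A_{I,0}\preceq A_{I,1}$. Choose a constant $a>0$ and a smooth $f_*\in\cH(\alpha,L)$, depending only on $x_d$, that equals $a$ for $x_d\le1/3$ and $0$ for $x_d\ge2/3$.

Let $G_*$ be uniform on the union of all the sets $A_{I,0}$ and $A_{I,1}$. Then $\rho_{G_*}(f_*)\ge a/2$, and we take $\tau_0=a/3$. For $\omega\in\{0,1\}^{\mathcal{W}}$, let $G_\omega$ be uniform on $\bigcup_IA_{I,\omega_I}$. All these designs have density at most $3(2K)^{d-1}/W\le C_1K\le B$. Under $G_\omega$, the function $f_*$ agrees almost everywhere with $a$ times the indicator of the upper set generated by the sets $A_{I,0}$ with $\omega_I=0$. So $(G_\omega,f_*)$ gives a distribution in the null hypothesis.

Let $\omega$ be uniformly distributed. On the event that no two predictors project into the same member of $\mathcal{W}$, the mixture of these null distributions coincides with the distribution under $(G_*,f_*)$. The sum of the two error probabilities of any test is therefore at least the probability of this event, which is $\prod_{i<n}(1-i/W)\ge\exp(-n^2/W)$.
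\end{proof}

\appendix
\section{Auxiliary results}
\label{sec:appendix}

The first lemma is a variant of the classical risk bound for univariate isotonic regression; see Zhang \cite{Zha}. We include a proof of the form needed here.

\begin{lemma}
\label{lem:chain}
Let $\xi_1,\ldots,\xi_m$ be i.i.d.\ with mean zero and variance at most $s^2$, and let $\bm{\mu}\in[-L,L]^m$. Then, for a constant $C$ depending only on $s$ and $L$,
\[
\E\Big[\sup_{c_1\le\cdots\le c_m}\big\{\langle\bm{\xi},\bm{c}-\bm{\mu}\rangle-\tfrac12|\bm{c}-\bm{\mu}|^2\big\}\Big]_+\le Cm^{1/3}.
\]
\end{lemma}

\begin{proof}
Let $\bm{\mu}^*\in[-L,L]^m$ be the isotonic projection of $\bm{\mu}$. For nondecreasing $\bm{c}$, we have $|\bm{c}-\bm{\mu}|^2\ge|\bm{c}-\bm{\mu}^*|^2+|\bm{\mu}^*-\bm{\mu}|^2$. For any fixed $\bm{v}\neq\bm{0}$, the variable $\langle\bm{\xi},\bm{v}\rangle-|\bm{v}|^2/2$ is at most $\langle\bm{\xi},\bm{v}\rangle^2/(2|\bm{v}|^2)$, which has mean at most $s^2/2$. Taking $\bm{v}=\bm{\mu}^*-\bm{\mu}$, we see that it suffices to treat nondecreasing $\bm{\mu}$.

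The expression in braces equals
\[
\int_{\RR}\sum_i\big(\Ind\{c_i>t\}-\Ind\{\mu_i>t\}\big)(\xi_i+\mu_i-t)\,dt .
\]
Both $\{i:c_i>t\}$ and $\{i:\mu_i>t\}$ are terminal segments, so the integrand is at most $M^-(t)+M^+(t)$. Here $M^-(t)$ is the largest partial sum of $\xi_i-|\mu_i-t|$ over $\{i:\mu_i\le t\}$, taken in decreasing order of $i$. Similarly, $M^+(t)$ is the largest partial sum of $-\xi_i-|\mu_i-t|$ over $\{i:\mu_i>t\}$, taken in increasing order. Empty sums are allowed.

We use two facts on a random walk $S_a$ with centered i.i.d.\ steps of variance at most $s^2$. For $u>0$, Kingman's bound \cite{Kin} and the Kac--Spitzer identity \cite{Spi} state, respectively, that
\[
\E\sup_{a\ge0}(S_a-au)\le\frac{s^2}{2u},\qquad \E\max_{0\le a\le m}(S_a-au)=\sum_{a=1}^m\E(S_a/a-u)_+ .
\]
Let $\eta=m^{-1/3}$ and $m_t=\#\{i:|\mu_i-t|<\eta\}$, so that $\int m_t\,dt=2\eta m$. In each partial sum, the indices counted by $m_t$ come first. Applying Doob's inequality to them and Kingman's bound to the rest gives $\E M^\pm(t)\le2s\sqrt{m_t}+s^2/(2\eta)$. By the Cauchy--Schwarz inequality,
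\[
\int_{-L}^L\E M^\pm(t)\,dt\le4s\sqrt{L\eta m}+Ls^2/\eta\lesssim m^{1/3}.
\]
If $|t|=L+u$, then $|\mu_i-t|\ge u$ for all $i$. The identity therefore gives
\[
\int_{|t|>L}\E M^\pm(t)\,dt\le2\sum_{a=1}^m\int_0^\infty\E(S_a/a-u)_+\,du\le\sum_{a=1}^m\frac{s^2}{a}\lesssim m^{1/3}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:collision}
Let $d=2$ and $J/n\to0$. There is an absolute constant $c>0$ such that $\P(\nu_J\ge c\min(n,n^2/J^2))\to1$, uniformly in $G$.
\end{lemma}

\begin{proof}
We have $\E\nu_J=\sum_{\bj}\kappa(G(I_{\bj}))$, where
\[
\kappa(p)=np-1+(1-p)^n=p\sum_{i=0}^{n-1}\{1-(1-p)^i\}\ge\frac p2\sum_{i=0}^{n-1}\min(1,ip).
\]
Since $\kappa$ is convex, $\E\nu_J\ge J^2\kappa(J^{-2})\gtrsim\min(n,n^2/J^2)\to\infty$. Deleting an observation lowers $\nu_J$ by one if that observation shares its block with another, and leaves $\nu_J$ unchanged otherwise. At most $2\nu_J$ observations share their blocks, so the Efron--Stein inequality gives $\mathrm{Var}(\nu_J)\le2\E\nu_J$. Now apply Chebyshev's inequality.
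\end{proof}

\begin{lemma}
\label{lem:moments}
For every integer $m\ge1$, there are probability measures $\pi_0$ on $[0,1]$ and $\pi_1$ on $[-1,1]$ that have the same first $m$ moments and satisfy $\pi_1(\{-m^{-2}\})\ge1/4$.
\end{lemma}

\begin{proof}
By the extremal property of the Chebyshev polynomial $T_m$, every polynomial $p$ of degree at most $m$ satisfies $|p(-m^{-2})|\le T_m(1+2m^{-2})\sup_{[0,1]}|p|$. Moreover, $T_m(1+2m^{-2})\le T_m(\cosh(2/m))=\cosh2<4$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\lambda=\lambda^+-\lambda^-$ on $[0,1]$, of total variation less than $4$, with $\int p\,d\lambda=p(-m^{-2})$ for all such $p$. The measures $\lambda^+$ and $\lambda^-+\delta_{-m^{-2}}$ have the same moments of orders $0,\ldots,m$, and their common mass lies in $[1,4)$. Normalizing them gives $\pi_0$ and $\pi_1$.
\end{proof}

The last lemma plays the role that a large matching of violated pairs plays in the finite setting of \cite{Fis,BFH}.

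\begin{lemma}
\label{lem:pairs}
Let $\mu$ and $\mu'$ be measures on $[0,1]^s$ with densities at most $B$, and suppose that $\mu(U^c)+\mu'(U)\ge c>0$ for every upper set $U$. Put $K=\lceil8sB/c\rceil$ and $\beta=BK^{-s}$. Then there are at least $c/(8\beta)$ pairs of sets $A_l\preceq A_l'$ such that the $A_l$ are disjoint, the $A_l'$ are disjoint, and $\mu(A_l),\mu'(A_l')\in[\beta,2\beta]$.
\end{lemma}

\begin{proof}
Divide the cube into $K^s$ blocks. Each has mass at most $\beta$ under both measures. Suppose that fewer than $c/(8\beta)$ pairs have been found. Restrict $\mu$ to the complement of the $A_l$, and $\mu'$ to the complement of the $A_l'$. The restricted measures, which we denote by the same letters, satisfy $\mu(U^c)+\mu'(U)>c/2$ for every upper set $U$.

On each diagonal of $\mu$-mass at least $\beta$, take the shortest initial segment of blocks with $\mu$-mass at least $\beta$, and let $\bm{a}$ be the highest corner of its last block. On each diagonal of $\mu'$-mass at least $\beta$, take the shortest final segment with $\mu'$-mass at least $\beta$, and let $\bm{a}'$ be the lowest corner of its first block. Each segment has mass at most $2\beta$. Let $U$ be the upper set generated by the points $\bm{a}$. It contains all blocks after the initial segments, so $\mu(U^c)\le2\beta sK^{s-1}$.

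If no $\bm{a}$ and $\bm{a}'$ satisfied $\bm{a}\preceq\bm{a}'$, then $U$ would miss all blocks before the final segments, and $\mu'(U)\le2\beta sK^{s-1}$. This would give $\mu(U^c)+\mu'(U)\le4sB/K\le c/2$, a contradiction. Hence $\bm{a}\preceq\bm{a}'$ for some initial segment and some final segment. Their unused parts form the next pair.
\end{proof}

\end{document}
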